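# Damped Gauss-type Proximal Point Method for Metrically Regular Mappings and the Radial Constant of a Banach Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gauss-type proximal point method solves $y\in T(x)$ by taking a step $d$ with $y\in g(d)+T(x+d)$ whose norm is least up to a factor $\eta$. Let $T$ have locally closed graph and be metrically regular with constant $\kappa$, and let $g$ be a fixed $\lambda$-Lipschitz function with $g(0)=0$. Steps exist locally when $\kappa\lambda<1$, but the method can fail to converge once $\kappa\lambda\ge 1/2$. We determine how much of this gap is recovered by taking only a fraction of each step. On a real Banach space $X$ of dimension at least two, some damping factor and some $\eta>1$ give uniform local convergence for all such $T$ and $g$ if and only if $\rho(X)\kappa\lambda<1$, where $\rho(X)$ is the Lipschitz constant of the radial retraction onto the unit ball. In a Hilbert space with $\eta\kappa\lambda<1$, the damping factor $1-(\kappa\lambda)^2$ gives the linear rate $\eta\kappa\lambda$. In infinite dimension this rate is optimal among methods that move in the span of the computed steps. The proofs rest on a fixed point theorem obtained from a pursuit argument.

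**Keywords:** Metrically regular mappings; relaxed proximal point method; uniform convergence; set-valued contractions; radial retraction.

**2010 Mathematics Subject Classification:** 47H04, 49J53, 65K10, 46B20.

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces and let $T:X\rightrightarrows Y$ have locally closed graph. We consider the generalized equation
$$y\in T(x) \tag{1.1}$$
with parameter $y$. Given Lipschitz functions $g_k:X\to Y$ with $g_k(0)=0$, put
$$\mathcal D^k(x):=\{d\in X:\ y\in g_k(d)+T(x+d)\}.$$
Fix $\eta\ge1$. We call $d\in\mathcal D^k(x)$ a *Gauss step* at $x$ if $\|d\|\le\eta\operatorname{dist}(0,\mathcal D^k(x))$.

Write $\kappa$ for the constant of metric regularity of $T$ and $\lambda$ for a common Lipschitz constant of the $g_k$. Aragón Artacho, Dontchev and Geoffroy [1] showed that, if $\kappa\lambda<1/2$, some sequence with $x_{k+1}-x_k\in\mathcal D^k(x_k)$ converges locally. Aragón Artacho and Geoffroy [2] made this uniform in $y$. Rashid, Wang and Li [3] introduced Gauss steps in order to obtain convergence of every generated sequence. For general $g_k$, Alom, Rashid and Dey [4] studied this property uniformly in $y$, assuming among other things $\kappa\lambda<1/6$ and $(\eta+3)\kappa\lambda\le1$.

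No analysis of these methods can pass $1/2$. Indeed, for $T=I/\kappa$, $g_k=-\lambda I$, $y=0$ and $\kappa\lambda<1$, each iteration multiplies $x_k$ by $-\kappa\lambda/(1-\kappa\lambda)$. Yet the subproblems are locally solvable whenever $\kappa\lambda<1$. We ask whether their solutions can still be used to solve (1.1) in the remaining range, by means of the following method.

**Algorithm 1 (Damped Gauss-type proximal point algorithm)**

> **Step 0.** Choose $\eta\ge1$, $t>0$ and $x_0\in X$. Set $k:=0$.
>
> **Step 1.** Stop if $0\in\mathcal D^k(x_k)$.
>
> **Step 2.** Find a Gauss step $d_k\in\mathcal D^k(x_k)$.
>
> **Step 3.** Set $x_{k+1}:=x_k+td_k$, increase $k$ by one and return to Step 1.

We note that

(i) for $t=1$ this is the algorithm of [4];

(ii) for $Y=X$, $g_k=\lambda I$ and a single-valued resolvent, it is the relaxed proximal point algorithm;

(iii) it is a *span method*, meaning that $x_{k+1}\in x_0+\operatorname{span}\{d_0,\dots,d_k\}$ with $d_j$ a Gauss step at $x_j$. The usual line search, inertial, Halpern and Anderson variants are also span methods.

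The closest results on relaxation concern Hilbert or Euclidean spaces and linear regularizers. Combettes and Pennanen [5] allow relaxation factors below $2(1-\kappa\lambda)$ for $\kappa$-cohypomonotone operators. Evens, Pas, Latafat and Patrinos [6] obtain that range under a weak Minty condition. Both hypotheses are inner product inequalities, and metric regularity implies neither. Beyn and Rieger [7] use damped least-norm steps, and locate solutions in a ball, for convex-valued one-sided Lipschitz inclusions in $\mathbb R^n$. I know of no earlier result that passes $1/2$ under metric regularity alone.

The answer depends on the norm of $X$, through the Lipschitz constant $\rho(X)\in[1,2]$ of the radial retraction. For a fixed regularizer $g_k\equiv g$ and $\dim X\ge2$ we prove the following.

- Some $t>0$ and $\eta>1$ give uniform convergence for all $T$ and $g$ if and only if $\rho(X)\kappa\lambda<1$ (Corollary 3.1). Thus $1/2$ can be passed exactly in uniformly non-square spaces. When $\dim X\ge3$, the whole range $\kappa\lambda<1$ is recovered exactly in Hilbert spaces.
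- If $1/\rho(X)\le\kappa\lambda<1$ and $\eta>1$, there is a linear problem on which one admissible choice of Gauss steps defeats every span method (Theorem 3.2).
- In a Hilbert space the exact condition for a given $\eta>1$ is $\eta\kappa\lambda<1$. The resulting rate $\eta\kappa\lambda$ is optimal among span methods in infinite dimension (Theorem 3.3).

The convergence theorem also allows slowly varying $g_k$. Remark 3.3 shows that some restriction on the variation is needed.

Section 2 collects definitions and known facts. Section 3 contains the fixed point lemma, the convergence theorem and the lower bounds. Section 4 gives a numerical example, and Section 5 concludes.

## 2 Notations and Preliminary Results

We write $\mathbb B_r(x)$ for the closed ball, $\operatorname{conv}C$ for the convex hull, and $e(B,C):=\sup_{x\in B}\operatorname{dist}(x,C)$ for the excess, with $e(\emptyset,C)=0$. A functional $f\in X^*$ is *norming* for $x\neq0$ if $\|f\|=1$ and $f(x)=\|x\|$.

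**Definition 2.1.** *The mapping $T$ is metrically regular at $(\bar x,\bar y)\in\operatorname{gph}T$ on $\mathbb B_{r_{\bar x}}(\bar x)\times\mathbb B_{r_{\bar y}}(\bar y)$ with constant $\kappa>0$ if*
$$\operatorname{dist}(x,T^{-1}(v))\le\kappa\operatorname{dist}(v,T(x))\quad\text{for all }(x,v)\text{ in that set.}$$
*It is globally regular with constant $\kappa$ if this holds on $X\times Y$.*

**Definition 2.2.** *Algorithm 1 converges uniformly at $(\bar x,\bar y)$ if, for all $(x_0,y)$ in some neighborhood of $(\bar x,\bar y)$, Step 2 can always be carried out and every generated sequence converges to a point of $T^{-1}(y)$.*

Note that $0\in\mathcal D^k(x)$ if and only if $x$ solves (1.1). A sequence that stops is continued with $d_k=0$.

**Definition 2.3.** *Let $U\subseteq X$ be a closed ball and $0<\theta<1$. A mapping $F:X\rightrightarrows X$ is a $\theta$-contraction on $U$ if $\operatorname{gph}F\cap(U\times U)$ is closed and*
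$$e(F(p)\cap U,F(p'))\le\theta\|p-p'\|\quad\text{for all }p,p'\in U.$$

The next lemma is the local form of Nadler's theorem [8], due to Dontchev and Hager [9]; see also [10, Theorem 5E.2].

**Lemma 2.1.** *Let $F$ be a $\theta$-contraction on $U$. If $\mathbb B_s(p_0)\subseteq U$ and $\operatorname{dist}(p_0,F(p_0))<(1-\theta)s$, then $F$ has a fixed point in $\mathbb B_s(p_0)$.*

For $\dim X\ge2$, the *radial constant* of $X$ is
$$\rho(X):=\sup\{\|v-f(v)a\|:\ \|v\|\le1,\ \|a\|=\|f\|=f(a)=1\}. \tag{2.1}$$
Clearly $1\le\rho(X)\le2$. We put $\rho(\mathbb R):=1$. Our proofs use only (2.1), and the following known facts serve to interpret the results.

**Lemma 2.2.** *Let $\dim X\ge2$.*

(i) *$\rho(X)$ is the Lipschitz constant of $x\mapsto x/\max\{1,\|x\|\}$, and $\rho(X)<2$ if and only if $X$ is uniformly non-square* (Thele [11]).

(ii) *Hilbert spaces have $\rho(X)=1$, and the converse holds if $\dim X\ge3$* (de Figueiredo and Karlovitz [12]).

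(iii) *For $1<p<\infty$ and $1/p+1/p'=1$* (Franchetti [13]),
$$\rho(L^p[0,1])=\max_{0<s<1}\big(s^{p-1}+(1-s)^{p-1}\big)^{1/p}\big(s^{p'-1}+(1-s)^{p'-1}\big)^{1/p'}.$$

## 3 Uniform Convergence Analysis

Lemma 2.1 says how far away a fixed point is. To profit from damping we must also know in which direction it lies.

Think of $p$ as a pursuer and of a point $z\in F(p)$ as an evader who is slower by the factor $\theta$. In the classical strategy of parallel pursuit, the line of sight keeps its direction and capture occurs inside the Apollonius circle [14, 15]. The next lemma uses a discrete version of this strategy. No convexity of the values of $F$ is assumed.

**Lemma 3.1.** *Let $F$ be a $\theta$-contraction on $U$ and let $z_0\in F(p_0)$. Suppose that $\mathbb B_R(p_0)\subseteq U$ for some $R>\|z_0-p_0\|/(1-\theta)$, and put*
$$\mathcal A:=\{p\in X:\ \|p-z_0\|\le\theta\|p-p_0\|\}.$$
*Then for every $\varepsilon>0$ there is a fixed point $p^*\in U$ of $F$ with $\operatorname{dist}(p^*,\operatorname{conv}\mathcal A)<\varepsilon$.*

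*Proof.* Put $v:=z_0-p_0$. We may assume $v\ne0$. Choose $\alpha\in(\theta,1)$ with $\|v\|/(1-\alpha)<R$. Then choose $\tau>0$ so small that
$$\ell:=\frac{\|v\|+2\tau}{1-\alpha}\quad\text{satisfies}\quad \ell+\frac{3\tau}{1-\theta}\le R.$$

Start with $w_0:=0$ and $\sigma_0:=0$. Suppose that $p_j,z_j\in U$, $z_j\in F(p_j)$, $\|w_j\|\le\alpha\tau$ and $\sigma_j<1$. By continuity there is $s_j>0$ with $\|w_j+s_jv\|=\tau$, and then
$$(1-\alpha)\tau\le s_j\|v\|<2\tau. \tag{3.1}$$
Set
$$p_{j+1}:=p_j+w_j+s_jv,\qquad \sigma_{j+1}:=\sigma_j+s_j.$$
By (3.1), $(j+1)(1-\alpha)\tau\le\sigma_{j+1}\|v\|<\|v\|+2\tau$. Hence
$$\|p_{j+1}-p_0\|\le(j+1)\tau\le\ell, \tag{3.2}$$
and $p_{j+1}\in U$. Since $\operatorname{dist}(z_j,F(p_{j+1}))\le\theta\tau<\alpha\tau$, we can choose $z_{j+1}\in F(p_{j+1})$ so that $w_{j+1}:=z_{j+1}-z_j$ has norm at most $\alpha\tau$. Then $\|z_{j+1}-p_0\|\le\|v\|+\alpha\ell\le\ell$, so $z_{j+1}\in U$.

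By (3.2), the construction reaches an index $N$ with $\sigma_N\ge1$. By (3.1), $(\sigma_N-1)\|v\|<2\tau$. Induction gives
$$z_j-p_j=(1-\sigma_j)v+w_j\qquad(0\le j\le N),$$
so $\|z_N-p_N\|<3\tau$. Lemma 2.1 now yields a fixed point $p^*\in U$ with $\|p^*-p_N\|\le3\tau/(1-\theta)$.

It remains to locate $p_N$. For $j<N$ put $c_j:=z_0+w_j/s_j$. Then $c_j-p_0=(p_{j+1}-p_j)/s_j$, and therefore
$$\|c_j-p_0\|=\frac{\tau}{s_j}\le\frac{\|v\|}{1-\alpha}<R,\qquad \|c_j-z_0\|\le\alpha\|c_j-p_0\|.$$
The function $p\mapsto\|p-z_0\|-\theta\|p-p_0\|$ is thus at most $(\alpha-\theta)R$ at $c_j$. It decreases at rate at least $1-\theta$ along the segment from $c_j$ to $z_0\in\mathcal A$. Hence $\operatorname{dist}(c_j,\mathcal A)\le(\alpha-\theta)R/(1-\theta)$.

The convex combination $c:=\sigma_N^{-1}\sum_{j<N}s_jc_j$ satisfies $p_N-p_0=\sigma_N(c-p_0)$. So
$$\|p_N-c\|=(\sigma_N-1)\|c-p_0\|\le\frac{2\tau}{1-\alpha}.$$
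Altogether,
$$\operatorname{dist}(p^*,\operatorname{conv}\mathcal A)\le\frac{3\tau}{1-\theta}+\frac{2\tau}{1-\alpha}+\frac{(\alpha-\theta)R}{1-\theta}.$$
This is less than $\varepsilon$ if $\alpha$ is close to $\theta$ and $\tau$ is then taken small. □

The effect of one damped step will be measured by
$$Q(\theta,t):=\sup\left\{\frac{\|w+(1-t)u\|}{\|w+u\|}:\ u,w\in X,\ \|u\|=1,\ \|w\|\le\theta\right\}. \tag{3.3}$$

**Lemma 3.2.** *Let $0<\theta<1$, $t>0$ and $\rho:=\rho(X)$.*

(i) *$Q(\theta,1)=\theta/(1-\theta)$. Moreover, $Q(\theta,t)<1$ implies $t<2(1-\theta)$.*

(ii) *If $X$ is a Hilbert space, then $Q(\theta,t)<1$ for all $t<2(1-\theta)$, and $Q(\theta,1-\theta^2)=\theta$.*

(iii) *If $\rho\theta<1$ and $t=1-\sqrt{\rho\theta}$, then $Q(\theta,t)\le1-t^2/(1+\theta)$.*

*Proof.* Let $\|u\|=1$ and $\|w\|\le\theta$, so that $1-\theta\le\|w+u\|\le1+\theta$.

(i) The bound $Q(\theta,1)\le\theta/(1-\theta)$ is immediate. The choice $w=-\theta u$ gives $Q(\theta,t)\ge|1-t/(1-\theta)|$, which proves both claims.

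(ii) Since $\langle w+u,u\rangle\ge1-\theta$, we have
$$\|w+(1-t)u\|^2\le\|w+u\|^2-t\big(2(1-\theta)-t\big).$$
This gives the first claim. The second follows from
$$\|w+\theta^2u\|^2-\theta^2\|w+u\|^2=(1-\theta^2)(\|w\|^2-\theta^2).$$

(iii) The function $\varphi(s):=\|w+su\|$ is convex and coercive. Let $s>\rho\theta$, so that $w+su\ne0$. Every subgradient of $\varphi$ at $s$ has the form $f(u)$, with $f$ norming for $w+su$. Put $a:=(w+su)/\varphi(s)$ and $P:=I-f(\cdot)a$. Then $\|P\|\le\rho$ and $P(w+su)=0$. Thus $\|Pu\|\le\rho\theta/s$, and
$$|f(u)|=\|u-Pu\|\ge1-\rho\theta/s>0.$$
Consequently all minimizers of $\varphi$ lie in $(-\infty,\rho\theta]$, and every subgradient at $s>\rho\theta$ is at least $1-\rho\theta/s$. Taking $s=1-t=\sqrt{\rho\theta}$ gives $\varphi(1)-\varphi(1-t)\ge t^2$. Now divide by $\varphi(1)\le1+\theta$. □

We work under the following assumptions.

**(H1)** $T$ is metrically regular at $(\bar x,\bar y)$ on $\mathbb B_{r_{\bar x}}(\bar x)\times\mathbb B_{r_{\bar y}}(\bar y)$ with constant $\kappa$, and the part of $\operatorname{gph}T$ in this set is closed.

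**(H2)** Each $g_k$ satisfies $g_k(0)=0$ and is Lipschitz with constant $\lambda>0$ on $U:=\mathbb B_r(0)$. For some $\mu\ge0$, we have $\|g_{k+1}(p)-g_k(p)\|\le\mu\|p\|$ for all $p\in U$ and all $k$.

Shrinking $r$, we assume that $r\le r_{\bar x}/2$ and $\lambda r\le r_{\bar y}/2$. From now on $\theta:=\kappa\lambda$. A fixed regularizer corresponds to $\mu=0$.

**Theorem 3.1.** *Assume* (H1), (H2), *$\theta<1$, $\eta\ge1$, $t>0$ and*
$$q:=\eta\,Q(\theta,t)\Big(1+\frac{\kappa\mu}{1-\theta}\Big)<1.$$
*Put $\delta:=\min\{r/3,\ (1-q)r_{\bar x}/6\}$, and let $y$ and $x_0$ satisfy*

(a) $\|y-\bar y\|\le r_{\bar y}/2$,

(b) $\|x_0-\bar x\|+\kappa\|y-\bar y\|\le(1-\theta)\delta/\eta$.

*Then every sequence generated by Algorithm 1 converges to some $x^*\in T^{-1}(y)$, with $\|d_{k+1}\|\le q\|d_k\|$ and*
$$\|x_k-x^*\|\le\frac{t\eta\,q^k}{(1-\theta)(1-q)}\operatorname{dist}(x_0,T^{-1}(y)). \tag{3.4}$$
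*If $\eta>1$ or $\dim X<\infty$, Step 2 can always be carried out, so the convergence is uniform at $(\bar x,\bar y)$.*

*Proof.* Write $Q:=Q(\theta,t)$ and $\nu:=\kappa\mu/(1-\theta)$. Then $(1+\nu)Q<1$, and $t<2(1-\theta)$ by Lemma 3.2(i). For $x\in\mathbb B_{r_{\bar x}/2}(\bar x)$ define
$$F^k_x(p):=T^{-1}(y-g_k(p))-x.$$
The set of fixed points of $F^k_x$ is $\mathcal D^k(x)$.

Let $p,p'\in U$ and $z\in F^k_x(p)\cap U$. Then $y-g_k(p)\in T(x+z)$, $x+z\in\mathbb B_{r_{\bar x}}(\bar x)$, and $y-g_j(p')\in\mathbb B_{r_{\bar y}}(\bar y)$ for every $j$. By (H1),
$$\operatorname{dist}(z,F^j_x(p'))\le\kappa\|g_k(p)-g_j(p')\|. \tag{3.5}$$
Together with the closedness in (H1), this shows that $F^k_x$ is a $\theta$-contraction on $U$. In particular $\mathcal D^k(x)\cap U$ is closed.

We first prove a one-step estimate. *If $d\in\mathcal D^k(x)$, $\|d\|\le r/3$, and both $x$ and $x':=x+td$ lie in $\mathbb B_{r_{\bar x}/2}(\bar x)$, then*
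$$\operatorname{dist}(0,\mathcal D^{k+1}(x'))\le(1+\nu)Q\|d\|. \tag{3.6}$$

This is clear for $d=0$, so let $d\ne0$. From $d\in F^k_x(d)$ we get $(1-t)d\in F^k_{x'}(d)$. Apply Lemma 3.1 to $F^k_{x'}$ with
$$p_0=d,\qquad z_0=(1-t)d,\qquad R=2\|d\|.$$
This is allowed because $t/(1-\theta)<2$ and $3\|d\|\le r$.

For $p\in\mathcal A$ put $u:=d-p$ and $w:=p-(1-t)d$. Then
$$\|w\|\le\theta\|u\|,\qquad w+u=td,\qquad w+(1-t)u=tp.$$
Hence $u\ne0$, and (3.3) gives $\|p\|\le Q\|d\|$ by homogeneity. Since balls are convex, $\operatorname{conv}\mathcal A\subseteq\mathbb B_{Q\|d\|}(0)$. So for each $\varepsilon>0$ there is $d'\in\mathcal D^k(x')$ with $\|d'\|\le Q\|d\|+\varepsilon$.

For small $\varepsilon$ we have $(1+\nu)\|d'\|+\varepsilon\le\|d\|$. By (3.5), $\operatorname{dist}(d',F^{k+1}_{x'}(d'))\le\kappa\mu\|d'\|$. Lemma 2.1 with center $d'$ and radius $\nu\|d'\|+\varepsilon$ then gives a point of $\mathcal D^{k+1}(x')$ of norm at most $(1+\nu)\|d'\|+\varepsilon$. Letting $\varepsilon\to0$ proves (3.6).

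We now follow the iteration. By (H1) and (b),
$$\operatorname{dist}(0,F^0_{x_0}(0))=\operatorname{dist}(x_0,T^{-1}(y))\le\|x_0-\bar x\|+\kappa\|y-\bar y\|\le(1-\theta)\delta/\eta.$$
Lemma 2.1 gives $\operatorname{dist}(0,\mathcal D^0(x_0))\le\operatorname{dist}(x_0,T^{-1}(y))/(1-\theta)$. Thus any Gauss step $d_0$ satisfies
$$\|d_0\|\le\frac{\eta}{1-\theta}\operatorname{dist}(x_0,T^{-1}(y))\le\delta. \tag{3.7}$$
Suppose that $\|d_j\|\le q^j\|d_0\|$ for $j\le k$. Then $x_0,\dots,x_{k+1}$ lie within $\delta+2\delta/(1-q)\le r_{\bar x}/2$ of $\bar x$. By (3.6), any Gauss step at $x_{k+1}$ satisfies $\|d_{k+1}\|\le q\|d_k\|$.

At each stage $\operatorname{dist}(0,\mathcal D^k(x_k))<r$ and $\mathcal D^k(x_k)\cap U$ is closed. If this distance is zero, the algorithm stops at a solution. Otherwise a Gauss step exists, provided that $\eta>1$ or $\dim X<\infty$.

Summing the steps and using (3.7) gives convergence to some $x^*$, together with (3.4). Finally, the points $(x_k+d_k,\ y-g_k(d_k))$ lie in the closed set of (H1) and tend to $(x^*,y)$. Hence $y\in T(x^*)$. □

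We turn to lower bounds. The first one shows that, beyond the threshold, the Gauss steps of a linear problem can be parallel to its solution set.

**Theorem 3.2.** *Let $\dim X\ge2$, $0<\theta<1$ and $\eta\ge1$. Suppose that either*

(a) *$\big(1+\eta(\rho(X)-1)\big)\theta>1$, or*

(b) *$X$ is a Hilbert space and $\eta\theta\ge1$.*

*Then there are a Banach space $Y$, a bounded linear $T:X\to Y$ that is globally regular with constant $\kappa$, a linear $g$ with $\|g\|\le\lambda$, and vectors $d\ne0$ and $\hat x\notin\mathbb Rd$, with the following properties for $y=0$ and $g_k\equiv g$:*

- *$T^{-1}(0)=\mathbb Rd$;*
- *for each $c\ne0$, the vector $cd$ is a Gauss step at every point of the line $c\hat x+\mathbb Rd$.*

*Hence any span method that starts at $c\hat x$ and receives these steps stays at a constant positive distance from $T^{-1}(0)$.*

*Proof.* We first find $u,w\in X$ with
$$\|u\|=1,\qquad\|w\|\le\theta,\qquad\|w+u\|\le\eta\operatorname{dist}(w,\mathbb Ru). \tag{3.8}$$

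In case (b), take orthonormal vectors $u,u'$ and put $w:=-\theta^2u+\theta\sqrt{1-\theta^2}\,u'$. Then $\|w\|=\theta$, $\|w+u\|=\sqrt{1-\theta^2}$ and $\operatorname{dist}(w,\mathbb Ru)=\theta\sqrt{1-\theta^2}$.

In case (a), choose $v,a,f$ as in (2.1) so that $m:=\|v-f(v)a\|$ satisfies $\eta(m-1)\theta>1-\theta$. Put
$$u:=\frac{v-f(v)a}{m},\qquad\beta:=\min\{1,\theta m\},\qquad w:=-\frac{\beta v}{m}.$$
Then $\|w\|\le\theta<\beta$ and $f(u)=0$, and $w+\beta u$ is a multiple of $a$. Therefore
$$\operatorname{dist}(w,\mathbb Ru)\ge|f(w)|=\|w+\beta u\|\ge\beta-\theta.$$
If $\beta=1$, this gives (3.8). Otherwise $\beta=\theta m$, and
$$\frac{\|w+u\|}{\|w+\beta u\|}\le1+\frac{1-\beta}{\beta-\theta}=\frac{1-\theta}{(m-1)\theta}<\eta,$$
which again gives (3.8).

Put $d:=u+w\ne0$. By (3.8), $w\notin\mathbb Ru$, and hence $w\notin\mathbb Rd$. Let $h$ be norming for $u$, and let $\pi:X\to Y:=X/\mathbb Rd$ be the quotient map. Define
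$$T:=\pi/\kappa,\qquad g(p):=h(p)\pi(w)/\kappa,\qquad Lp:=p+h(p)w.$$
Then $\operatorname{dist}(x,T^{-1}(y'))=\kappa\|Tx-y'\|$ for all $x$ and $y'$, and $\|g\|\le\lambda$. The operator $L$ is invertible because $\|w\|<1$, and $Lu=d$. For $y=0$,
$$\mathcal D^k(x)=\{p:\ x+Lp\in\mathbb Rd\}=-L^{-1}x+\mathbb Ru.$$

Set $\hat x:=-Ld=-d-h(d)w$. Since $h(d)\ge1-\theta>0$, we have $\hat x\notin\mathbb Rd$. For $x\in c\hat x+\mathbb Rd$ we get
$$\mathcal D^k(x)=cd+\mathbb Ru=cw+\mathbb Ru.$$
By (3.8), $cd$ is a Gauss step at $x$. □

Call $(\eta,t)$ *reliable for* $(X,\kappa,\lambda)$ if Algorithm 1 converges uniformly at $(\bar x,\bar y)$ for every Banach space $Y$, every $T$ and $(\bar x,\bar y)$ satisfying (H1), and every fixed regularizer satisfying (H2).

**Corollary 3.1.** *Let $\dim X\ge2$ and $\kappa,\lambda>0$.*

(i) *A reliable pair $(\eta,t)$ with $\eta>1$ exists if and only if $\rho(X)\kappa\lambda<1$. In that case one may take $t=1-\sqrt{\rho(X)\kappa\lambda}$ and any $\eta>1$ with $\eta\big(1-t^2/(1+\kappa\lambda)\big)<1$.*

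(ii) *Let $X$ be a Hilbert space and fix $\eta>1$. Some $t$ makes $(\eta,t)$ reliable if and only if $\eta\kappa\lambda<1$. In that case $t=1-(\kappa\lambda)^2$ gives* (3.4) *with $q=\eta\kappa\lambda$.*

*Proof.* Sufficiency follows from Theorem 3.1 with $\mu=0$ and Lemma 3.2.

For necessity, suppose first that $\theta\ge1$. Take $T=I/\kappa$ and $g=-I/\kappa$. Then $\mathcal D^0(x_0)$ is empty unless $x_0=\kappa y$, so no pair is reliable.

Now let $\theta<1$. If $\rho(X)\theta\ge1$ and $\eta>1$, then $\eta(\rho(X)-1)\theta\ge\eta(1-\theta)>1-\theta$, so Theorem 3.2(a) applies. If $X$ is a Hilbert space and $\eta\theta\ge1$, Theorem 3.2(b) applies. In both cases the starting points $c\hat x$ come arbitrarily close to $\bar x=0$. □

**Remark 3.1.** The threshold is the same if only the classical regularizer is allowed. In the proof of Theorem 3.2, take instead $Y=X$, $g=\lambda I$ and $T^{-1}(v):=\lambda^{-1}h(v)w+\mathbb Rd$. This $T$ has closed graph, is globally regular with constant $\kappa$, and produces the same sets $\mathcal D^k(x)$. For $\theta\ge1$, the mapping $T=-\lambda I$ makes the subproblem unsolvable.

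**Remark 3.2.** Suppose that $\rho(X)=2$, as for $\ell^1$, $\ell^\infty$ and $C[0,1]$. Then condition (a) of Theorem 3.2 reads $(1+\eta)\theta>1$. On the other hand, $t=1$ is reliable when $\eta>1$ and $(1+\eta)\theta<1$, by Lemma 3.2(i). So in these spaces no span method has a larger threshold than the undamped one.

The constant $Q$ in Theorem 3.1 is sharp in every space and for every damping factor.

**Proposition 3.1.** *If $0<\theta<1$, $\eta\ge1$, $t>0$ and $\eta Q(\theta,t)>1$, then $(\eta,t)$ is not reliable.*

*Proof.* Choose $\|u\|=1$ and $\|w\|\le\theta$ so that $d:=u+w$ satisfies $\|d\|\le\eta\|d-tu\|$. Define $h$ and $L$ as in the proof of Theorem 3.2, and put $\hat x:=-td/2$ and $z:=Ld+\hat x$. Give $Y:=X\times\mathbb R$ the norm $\|v\|+(1+\|z\|/\kappa)|s|$, and set
$$T^{-1}(v,s):=\{\lambda^{-1}h(v)w+sz,\ \lambda^{-1}h(v)w-sz\},\qquad g(p):=(\lambda p,0).$$
Both branches of $T^{-1}$ are linear of norm at most $\kappa$. Hence $T$ has closed graph and is globally regular with constant $\kappa$.

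For $y=(0,s)$ we have $\mathcal D^k(x)=\{L^{-1}(\pm sz-x)\}$. Consequently
$$\mathcal D^k(s\hat x)=\{sd,\ -s(d-tu)\},\qquad\mathcal D^k(-x)=-\mathcal D^k(x).$$
Thus $sd$ is a Gauss step at $s\hat x$, and it leads to $-s\hat x$. By symmetry, $x_k=(-1)^ks\hat x$ is generated by Algorithm 1. Here $s\ne0$ can be arbitrarily small. □

**Remark 3.3.** The variation of the $g_k$ cannot be left unrestricted. Let $X=Y=\mathbb R$, $T(x)=\{x/\kappa,-x/\kappa\}$ and $g_k(p)=(-1)^k\lambda p$, with $1/2\le\theta<1$ and $0<t\le1$. For $c>0$ put $y:=c\,(2(1+\theta)/t-1)/\kappa$. Then
$$\mathcal D^0(-c)=\Big\{\frac{2c}{t},\ -\frac{2c}{t}\cdot\frac{1+\theta-t}{1-\theta}\Big\},\qquad\mathcal D^1(c)=-\mathcal D^0(-c).$$
The first element of $\mathcal D^0(-c)$ has least norm. So the algorithm can cycle between $-c$ and $c$, however small $c$ is.

Our last result shows that the Hilbert space rate is optimal. It uses the shift operator construction familiar from lower bounds for linear equations and fixed point iterations [16, 17], adapted to include the tolerance $\eta$.

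**Theorem 3.3.** *Let $X$ be an infinite-dimensional Hilbert space, $\eta\ge1$ and $\gamma:=\eta\theta<1$. There are a Hilbert space $Y$, a bounded linear $T:X\to Y$ that is globally regular with constant $\kappa$, a linear $g$ with $\|g\|\le\lambda$, a point $x_0\notin T^{-1}(0)$, and a choice $x\mapsto d(x)$ of Gauss steps for $y=0$, such that every span method using these steps satisfies*
$$\operatorname{dist}(x_k,T^{-1}(0))\ge\frac{1-\theta}{1+\theta}\sqrt{1-\gamma^2}\;\gamma^k\operatorname{dist}(x_0,T^{-1}(0))\qquad(k\ge0).$$

*Proof.* Write $X=H\oplus H$ and put $Y:=H$. Choose a linear isometry $S:H\to H$ and a vector $e_0$ such that the vectors $S^je_0$, $j\ge0$, are orthonormal. With $\beta:=\sqrt{\eta^2-1}$, define
$$P(x',x''):=x',\qquad V(x',x''):=\eta^{-1}S(x'+\beta x''),$$
$$A:=P-\theta V,\qquad G:=\theta(V-\theta P).$$
Since $PP^*=I$ and $\|V\|\le1$, we have $(1-\theta)^2I\le AA^*\le(1+\theta)^2I$ and
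$$\theta^2AA^*-GG^*=\theta^2(1-\theta^2)(I-VV^*)\ge0.$$

Put $C:=(AA^*)^{-1/2}$, $T:=CA/\kappa$ and $g:=CG/\kappa$. Then $TT^*=\kappa^{-2}I$ and $gg^*\le\lambda^2I$. So $T$ and $g$ have the required constants, and
$$\frac{\|Ax\|}{1+\theta}\le\operatorname{dist}(x,T^{-1}(0))=\|CAx\|\le\frac{\|Ax\|}{1-\theta}. \tag{3.9}$$

Because $A+G=(1-\theta^2)P$, we have $\mathcal D^k(x)=\{p:Pp=\xi\}$ with $\xi:=-Ax/(1-\theta^2)$. Thus $d(x):=(\xi,\beta\xi)$, which has norm $\eta\|\xi\|$, is a Gauss step. It satisfies
$$Ad(x)=-(1-\theta^2)^{-1}(I-\gamma S)Ax.$$

Choose $x_0$ with $Ax_0=e_0$. By induction, every span method has $Ax_k=\phi_k(\gamma S)e_0$ for some polynomial $\phi_k(s)=\sum_{j\le k}c_js^j$ with $\phi_k(1)=1$. By the Cauchy–Schwarz inequality,
$$1=\sum_{j\le k}c_j\le\|Ax_k\|\Big(\sum_{j\le k}\gamma^{-2j}\Big)^{1/2}\le\frac{\|Ax_k\|}{\gamma^k\sqrt{1-\gamma^2}}.$$
Combining this with (3.9) completes the proof. □

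## 4 Numerical Experiment

**Example 4.1.** *Let $X=Y=\mathbb R$, $T(x)=\{-3x,-4x\}$, $g_k(p)=2p$, $\eta=1.2$, $y=1.2$ and $x_0=-0.52$.*

The mapping $T$ is globally regular with $\kappa=1/3$, so $\theta=2/3$. This lies outside the ranges of [1, 2, 4]. The solutions are $-0.4$ and $-0.3$.

The inverse $T^{-1}$ has no single-valued localization at the origin. Moreover, neither solution $x^*$ satisfies a weak Minty inequality $(v-y)(x-x^*)\ge-c(v-y)^2$ on $\operatorname{gph}T$, for any $c$. To see this, take points of the graph near the other solution.

A direct calculation gives
$$\mathcal D^k(x)=\{-3(x+0.4),\ -2(x+0.3)\}.$$
Theorem 3.1 applies with $t=1-\theta^2=5/9$ and $q=0.8$. Table 1 compares this choice with $t=1$. In both runs the Gauss step is unique at every iterate.

**Table 1. Undamped and damped iterates**

| $k$ | $x_k$ for $t=1$ | $x_k$ for $t=5/9$ |
|---|---|---|
| 0 | −0.52 | −0.520000 |
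| 1 | −0.16 | −0.320000 |
| 2 | −0.44 | −0.297778 |
| 3 | −0.32 | −0.300247 |
| 4 | −0.28 | −0.299973 |
| 5 | −0.32 | −0.300003 |
| 6 | −0.28 | −0.300000 |

The undamped sequence enters a cycle. The damped one is $x_k=-0.3-0.02\,(-1/9)^{k-1}$ for $k\ge1$. By homogeneity, the same behavior occurs for pairs $(x_0,y)$ arbitrarily close to $(0,0)$.

## 5 Concluding Remarks

For a fixed regularizer and a tolerance $\eta>1$ close enough to one, damping raises the threshold of the Gauss-type proximal point method from $1/2$ to $1/\rho(X)$. No span method goes further. The new threshold is $1$ in Hilbert spaces, about $0.913$ in $L^3[0,1]$, about $0.825$ in $L^4[0,1]$, and $1/2$ in $\ell^1$. In Hilbert spaces with $\eta>1$, the admissible range and the optimal infinite-dimensional rate are both governed by the product $\eta\kappa\lambda$.

For prescribed $\eta>1$ and $t$, Theorem 3.1 and Proposition 3.1 decide reliability except when $\eta Q(\theta,t)=1$. We have not computed $\inf_tQ(\theta,t)$ in closed form for $L^p$. The lower bounds also leave open what can be achieved by methods that move outside the span of the Gauss steps.
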